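# Provably Learning Places Instead of Objects, Unless One Pixel Is Shared

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-centric models aim to bind each latent slot to an object, wherever that object appears. Brady et al. (2023) proved that slots are identified by an auto-encoder whose decoder is *compositional*, meaning that no pixel depends on two slots at once. We ask whether such a model can ever pass a pixel from one slot to another, and how much sharing this requires. We first observe that their generative model never lets two objects visit the same pixel. We then study $K$ interchangeable objects that move on a $d$-dimensional canvas of side $R$. Here every continuously differentiable solution of their objective binds slots to places. At fine resolution, it needs $\Theta(R^d)$ object-sized slots, even for two objects. Our main result is that this obstruction disappears if a *single* pixel per image may be shared. Then $\Theta(K)$ slots suffice for exact reconstruction, regardless of canvas size and resolution. With probability arbitrarily close to one, the resulting code is just the list of objects. The proof arranges all handovers between slots so that no two ever coincide.

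## 1 Introduction

Humans perceive an object as the same thing when it changes location (Spelke, 1990). A machine can organize its representation of such a world in two ways (Greff et al., 2020). It can reserve a slot for every region of the image (Lin et al., 2020), or keep a small pool of slots that bind to objects wherever they are (Locatello et al., 2020). The cost of the first design grows with the image, while that of the second should grow only with the number of objects.

Brady et al. (2023) gave the first identifiability guarantee for slots. They showed that an auto-encoder recovers the objects of a compositional, irreducible generator if its reconstruction error and its *compositional contrast* both vanish. Their definitions allow the pixels of a slot to vary between scenes, so that objects may move. They also expected the theory to extend to generators that are invariant to permutations of the objects.

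Yet interchangeable objects can trade places, after which the image and its code are as they were before. Slots that follow objects must therefore hand pixels over at some point. To our knowledge, it has not been asked how far compositionality must be violated to make this possible. We show that the answer is exactly one pixel.

**Structure and Main Contributions.** In §2 we show that compositionality on a product latent space freezes the assignment of pixels to objects (Prop. 1), and we introduce a model in which objects do move. In §3 we prove that zero contrast ties slots to places (Thm. 1). Our *main result* is that one shared pixel per scene removes this restriction (Thm. 2). We also show that spare slots and a few shared pixels preserve local identifiability (Thm. 3). For a large canvas at fine resolution, this gives the following.

| Shared pixels allowed per scene | Least number of object-sized slots |
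|---|---|
| $0$ | $\Theta(R^d)$ |
| $1$ or more | $\Theta(K)$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, $Jf$ for a Jacobian, $\|\cdot\|$ for the Euclidean norm, and $|\cdot|_\infty$ for the maximum norm. Distances on the canvas use the maximum norm. There are $K\ge2$ objects, each with $M$ latents, and $N$ pixels.

## 2 Generative Model

### 2.1 Compositionality and Frozen Pixels

We begin with the central assumption of Brady et al. (2023).

**Definition 1 (Compositionality).** A differentiable map $f(z_1,\dots,z_K)\in\mathbb R^N$ is *compositional* if, for every $z$ and every pixel $n$, at most one of the blocks $\partial f_n/\partial z_k(z)$ is nonzero.

The nonzero block is allowed to depend on $z$. On their latent space, however, it never does.

**Proposition 1.** *If $f:(\mathbb R^M)^K\to\mathbb R^N$ is compositional, then each $f_n$ is a function of a single slot.*

In particular, such a map is constant if it is permutation invariant. To describe objects that can visit the same pixels, we must remove the scenes in which they collide.

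### 2.2 Moving Objects and Spread

Let $2\le d\le M$. An object is a vector $\zeta\in\mathcal O=(0,R)^d\times\mathbb R^{M-d}$, whose first $d$ coordinates are its position $p(\zeta)$. For a fixed separation $\Delta>2$, let
$$\mathcal Z=\{z\in\mathcal O^K:\ |p(z_k)-p(z_l)|_\infty>\Delta\ \text{ for all }k\ne l\}.$$
A *scene* is a point of the manifold $\mathcal B=\mathcal Z/S_K$, in which the order of the objects is forgotten.

**Definition 2 (Sprite Generator).** Each pixel $n$ has a location $c_n\in[-1,R+1]^d$ and a $C^1$ function $\varphi_n:\mathbb R^M\to\mathbb R$ that vanishes when $|p(\zeta)-c_n|_\infty\ge1$. The generator is
$$f_n(z)=\sum_{k=1}^K\varphi_n(z_k).$$
We require that $f$ induce a $C^1$ diffeomorphism from $\mathcal B$ onto $\mathcal X=f(\mathcal Z)$.

This generator is compositional and permutation invariant. Latents may follow any distribution with full support on $\mathcal Z$. Put
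$$A_n=\{\zeta\in\mathcal O:\nabla\varphi_n(\zeta)\ne0\}.$$
Pixel $n$ is *active* in a scene if some object lies in $A_n$. That object is unique, and we say that it *covers* $n$.

With very many slots, a model could store an object pixel by pixel. The next quantity measures how many slots that would take.

**Definition 3 (Spread).** The *spread* $P$ is the least number of proper linear subspaces of $\mathbb R^M$ whose union contains all of $\nabla\varphi_1(\zeta),\dots,\nabla\varphi_N(\zeta)$, minimized over $\zeta\in\mathcal O$.

The gradients of a reducible object, in the sense of Brady et al., lie in two proper subspaces. Thus $P\ge3$ implies irreducibility. In the example of §5, $P$ tends to infinity with the resolution.

## 3 Theory: Places and Objects

We allow the inference model any number of slots, of any dimension.

**Definition 4 (Shared Pixels).** An *auto-encoder* with $L$ slots of dimension $m$ is a pair of $C^1$ maps $\hat g:\mathcal X\to(\mathbb R^m)^L$ and $\hat f:(\mathbb R^m)^L\to\mathbb R^N$ with $\hat f\circ\hat g=\mathrm{id}$. At a scene with code $\hat z$, pixel $n$ is *shared* if $\partial\hat f_n/\partial\hat z_j(\hat z)\ne0$ for at least two slots $j$. If this holds for exactly one slot, that slot *owns* the pixel.

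The objective of Brady et al. is
$$\mathbb E\Big[\|\hat f(\hat g(x))-x\|^2+\lambda\, C_{\rm comp}(\hat f,\hat g(x))\Big],\qquad 
C_{\rm comp}=\sum_n\sum_{j<j'}\Big\|\frac{\partial\hat f_n}{\partial\hat z_j}\Big\|\,\Big\|\frac{\partial\hat f_n}{\partial\hat z_{j'}}\Big\|,$$
with $\lambda>0$. By continuity and full support, a $C^1$ pair makes it vanish exactly when it is an auto-encoder that never shares a pixel. Our first theorem describes these solutions. Below, $c$ denotes constants that depend only on $d$ and $\Delta$. Complete proofs are in Appx. A.

**Theorem 1 (No Shared Pixel).** *Let $R\ge6K^2\Delta$, and let $G=\lceil R/\Delta\rceil^d$. Every auto-encoder that never shares a pixel has the following properties.*

1. *The owner of an active pixel $n$ depends only on the connected component of $A_n$ that contains the covering object. If $A_n$ is connected, the owner is the same in all scenes in which $n$ is active.*
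2. *If $M\le m<KM$, then $L\ge\min\{P,\ G/\lfloor m/M\rfloor\}$. If $m<K$, then $Lm\ge GM$, whatever the spread.*

*Conversely, such an auto-encoder exists with $m=M$ and $L\le cR^d$.*

Here $G$ is the number of objects that fit on the canvas. The model therefore pays for a full canvas, although it only ever sees $K$ objects.

**Proof Sketch.** An active pixel cannot change owner without being shared on the way. Hence we can hold one object still and rearrange all others without affecting the owners of its pixels. If there are few slots, one of them serves many locations. Placing objects at several of these locations exceeds its capacity.

We now state our main result.

**Theorem 2 (One Shared Pixel).** *For every sprite generator and every $\varepsilon>0$, there is an auto-encoder with $L\le cK$ slots of dimension $M$ such that:*

1. *In every scene, at most one pixel is shared.*
2. *In every scene, each object $z_k$ is the value of some slot.*
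3. *On an open set of scenes of probability at least $1-\varepsilon$, no pixel is shared and the first $K$ slots equal $z_1,\dots,z_K$ in some order. Each of them owns all pixels covered by its object, and the other slots are constant.*

The order $K$ is optimal, since exact reconstruction requires $LM\ge KM$.

**Proof Sketch.** Along a single video, it is easy to transfer pixels one at a time. An encoder has no memory, however, so each transfer takes place along a hypersurface in the space of scenes. Such hypersurfaces typically cross, and two pixels are shared at a crossing.

The freedom that we exploit is that a hypersurface may end where its pixel becomes inactive. We cut the canvas into small tiles, of which $O(K)$ are near an object at any time. We then assign slots to these tiles by induction on their number. The inductive step needs a sequence of single moves that reduces to a prescribed sequence whenever one tile is deleted. A higher Blakers–Massey theorem provides it, once certain complexes of rook placements are shown to be highly connected. This holds with two slots per nearby tile. Finally, the one tile in transit is transferred pixel by pixel.

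Spare slots and shared pixels both lie outside the theorem of Brady et al. A variant of their rank argument shows that every such model still identifies the objects locally.

**Theorem 3 (Local Slot Identifiability).** *Consider an auto-encoder with $L$ slots of dimension $M$ and at most $t$ shared pixels per scene, where $L+t<P$. Near every point of an open dense subset of $\mathcal Z$, there are distinct slots $j_1,\dots,j_K$ and local diffeomorphisms $h_k$ such that $\hat z_{j_k}=h_k(z_k)$ for all $k$.*

**Implications for Object-Centric Learning.** Local identifiability does not distinguish the two designs of §1, because a slot tied to a place also describes the object that currently occupies it. The contrast does distinguish them, and its zeros are the models tied to places.

Wide slots do not change this. If $m\ge2KM+1$, every slot can hold a Whitney embedding of the whole scene, and each pixel can be decoded from a slot of our choice. For connected $A_n$, the segmentations with zero loss are then precisely the fixed partitions of the image. These resemble the stripes that Locatello et al. (2020) report as a failure mode.

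Thm. 2 shows that the smallest relaxation is enough. Its model has contrast at most $\frac14\|\nabla\varphi_n(z_k)\|^2$ in any scene, where $n$ is the shared pixel and $z_k$ covers it.

## 4 Related Work

**Identifiable Object-Centric Learning.** Wiedemer et al. (2024) extend the result of Brady et al. to convex subsets of the latent space, and Brady et al. (2025) allow higher-order interactions between slots. Lachapelle et al. (2023) show that $C^2$ compositional maps are additive, from which the $C^2$ case of Prop. 1 follows quickly.

Closest to our setting, Matthes et al. (2025) treat open latent domains and non-invertible generators. Their decoder is a local diffeomorphism with at most as many slots as objects, and it need not have a continuous encoder. We instead ask when a continuous encoder exists, for any number of slots.

**The Responsibility Problem.** No continuous map orders every set of $K$ points in the plane (Zhang et al., 2020; Hayes et al., 2023). Mansouri et al. (2024) explain the consequences for identifiability. These arguments assume $K$ outputs that represent the objects. Thm. 1 assumes nothing about the content of the slots, and its obstruction persists for $L$ far larger than $K$.

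**Renaming and Topology.** Giving a few active tiles distinct slots from a small pool resembles renaming in distributed computing (Attiya et al., 1990). Words that cancel when any one letter is deleted are familiar from picture-hanging puzzles (Demaine et al., 2014). Ciardo and Živný (2023) construct signed combinations of injective assignments with consistent marginals, a commutative relative of our Prop. 2. Our proof relies on theorems of Goodwillie (1992) and Björner et al. (1994), which we state in Appx. A.

## 5 Example

We check that the assumptions hold together in a simple model. Let $M=d$, place the pixels on a grid of small mesh $h<\Delta-2$, and set
$$\varphi_n(p)=\max\{0,\,1-\|p-c_n\|^2\}^2 .$$
Lit pixels at the corners of one grid cell belong to the same object, and each reveals its distance to the center of that object. Every object lights all corners of some cell. Trilateration therefore recovers the scene, locally by a smooth formula, so Defn. 2 holds.

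A nonempty $A_n$ is an open convex set with at most one point removed, so it is connected. The gradient $\nabla\varphi_n(p)$ is parallel to $p-c_n$. An object covers on the order of $h^{-d}$ pixels, and a hyperplane contains $O(h^{1-d})$ of them. Thus $P=\Omega(1/h)$.

Now take two such blobs in the plane, at sufficiently fine resolution. Zero contrast requires $\Theta(R^2)$ two-dimensional slots, each tied to a fixed set of pixels. With one shared pixel, a number of slots independent of $R$ and $h$ suffices.

## 6 Discussion

**Limitations of Theory.** Our objects keep a positive distance, so we do not cover contact or occlusion. Thm. 1 requires a deterministic encoder and a continuous decoder Jacobian. It does not cover randomly initialized slots or ReLU decoders. Thm. 2 is an existence result, with no bound on derivatives and no claim about training. Like the contrast itself, our notion of sharing only concerns first derivatives at encoded scenes. Our decoder does consult the full code to decide which slot renders a pixel.

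**Extensions of Theory.** We have not optimized the constant in Thm. 2. It would also be useful to know how the smoothness of the best model improves as more pixels may be shared.

**Concluding Remarks.** For interchangeable objects, exact compositionality forces slots to stay in place. Permitting one exception per image lets them bind to objects, and reduces their number from the order of the canvas volume to the order of the number of objects.

## References

Attiya, H., Bar-Noy, A., Dolev, D., Peleg, D., and Reischuk, R. Renaming in an asynchronous environment. *J. ACM*, 37, 1990.

Björner, A., Lovász, L., Vrećica, S., and Živaljević, R. Chessboard complexes and matching complexes. *J. London Math. Soc.*, 49, 1994.

Brady, J., Zimmermann, R. S., Sharma, Y., Schölkopf, B., von Kügelgen, J., and Brendel, W. Provably learning object-centric representations. *ICML*, 2023. arXiv:2305.14229.

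Brady, J., von Kügelgen, J., Lachapelle, S., Buchholz, S., Kipf, T., and Brendel, W. Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*, 2025.

Bruckner, A. M., Petruska, G., Preiss, D., and Thomson, B. S. The equation $u_xu_y=0$ factors. *Acta Math. Hungar.*, 57, 1991.

Ciardo, L. and Živný, S. Approximate graph colouring and the hollow shadow. *STOC*, 2023.

Demaine, E. D., et al. Picture-hanging puzzles. *Theory Comput. Syst.*, 54, 2014.

Goodwillie, T. G. Calculus II: Analytic functors. *K-Theory*, 5, 1992.

Greff, K., van Steenkiste, S., and Schmidhuber, J. On the binding problem in artificial neural networks. arXiv:2012.05208, 2020.

Hayes, B., Saitis, C., and Fazekas, G. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499, 2023.

Lachapelle, S., Mahajan, D., Mitliagkas, I., and Lacoste-Julien, S. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

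Lin, Z., et al. SPACE: Unsupervised object-oriented scene representation via spatial attention and decomposition. *ICLR*, 2020.

Locatello, F., et al. Object-centric learning with slot attention. *NeurIPS*, 2020.

Mansouri, A., Hartford, J., Zhang, Y., and Bengio, Y. Object-centric architectures enable efficient causal representation learning. *ICLR*, 2024. arXiv:2310.19054.

Matthes, S., Han, Z., and Shen, H. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

Spelke, E. S. Principles of object perception. *Cognitive Science*, 14, 1990.

Wiedemer, T., et al. Provable compositional generalization for object-centric learning. *ICLR*, 2024. arXiv:2310.05327.

Zhang, Y., Hare, J., and Prügel-Bennett, A. FSPool: Learning set representations with featurewise sort pooling. *ICLR*, 2020. arXiv:1906.02795.

## A Proofs

**Notation.** We write $e=(e_1,\dots,e_L)=\hat g\circ f$, viewed as a map on $\mathcal Z$ or on $\mathcal B$. A space is $(-1)$-connected if it is nonempty. A map is $q$-connected if all its homotopy fibers are $(q-1)$-connected. The symbol $*$ denotes the join.

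The *chessboard complex* $C(a,b)$ has as faces the placements of rooks on a board with $a$ rows and $b$ columns, with at most one rook in each row and column. We use three published results.

**Fact A** (Bruckner et al., 1991). A differentiable function $u:\mathbb R^2\to\mathbb R$ with $u_xu_y=0$ everywhere depends on only one variable.

**Fact B** (Björner et al., 1994, Thm. 1.1). The complex $C(a,b)$ is $(\nu-2)$-connected for every integer $\nu$ with $1\le\nu\le\min\{a,b,(a+b+1)/3\}$.

**Fact C** (Goodwillie, 1992, Thm. 2.5). Let $T$ be a nonempty finite set, and let $\mathcal Y$ be a functor from the subsets of $T$, ordered by inclusion, to spaces. Suppose that for each nonempty $S\subseteq T$, the map $\operatorname{hocolim}_{I\subsetneq S}\mathcal Y(I)\to\mathcal Y(S)$ is $k(S)$-connected, where $k$ is nondecreasing. Then $\mathcal Y(\emptyset)\to\operatorname{holim}_{I\ne\emptyset}\mathcal Y(I)$ is $q$-connected, where $q$ is the minimum of $1-|T|+\sum_\alpha k(S_\alpha)$ over all partitions $\{S_\alpha\}$ of $T$ into nonempty sets.

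We also use two standard rules for a union $X\cup X'$ of subcomplexes.

- **(G1)** If $X$ and $X'$ are $q$-connected and $X\cap X'$ is $(q-1)$-connected, then $X\cup X'$ is $q$-connected.
- **(G2)** If $X'$ is contractible and $X\cap X'$ is $q$-connected, then $X$ is $q$-connected if and only if $X\cup X'$ is.

**Proof of Proposition 1.** Suppose that $\partial f_n/\partial z_k(a)\ne0$ and $\partial f_n/\partial z_l(b)\ne0$ with $k\neq l$. Choose a smooth curve $\gamma(x)$ in slot $k$ and a smooth curve $\tilde\gamma(y)$ in the product of the other slots. Let them pass through the components of $a$ at time $0$ and those of $b$ at time $1$. For suitable velocities, $u(x,y)=f_n(\gamma(x),\tilde\gamma(y))$ satisfies $u_x(0,0)\ne0$ and $u_y(1,1)\ne0$. Compositionality gives $u_xu_y=0$ everywhere, which contradicts Fact A. Hence all but one block of $\nabla f_n$ vanish identically. ∎

Our first lemma says that one stationary object does not obstruct the others.

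**Lemma 1.** *Let $R\ge6K^2\Delta$. Two scenes that contain the same object $\zeta$ are joined by a path of scenes that contain $\zeta$.*

*Proof.* Only positions are constrained. We denote their coordinates by superscripts, and we move both scenes to a common one.

The two scenes involve at most $2K-1$ positions. For $i=1,2$, delete from $(0,R)$ all points within distance $\Delta$ of their $i$-th coordinates. At most $2K$ open gaps remain, of total length greater than $R-4K\Delta\ge4K^2\Delta$. One gap therefore contains an interval $[o^i,o^i+2K\Delta]$.

Let $o=(o^1,o^2,R/2,\dots,R/2)$. We park the other objects, one at a time, at $o+2q\Delta(1,1,0,\dots,0)$ for $q=K-1,\dots,1$. Call the hyperplanes $x^1=o^1$ and $x^2=o^2$ *roads*. Points on a road are more than $\Delta$ away from all unmoved and all parked objects. An object on a road can thus travel to $o$, and then diagonally to its spot.

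It remains to reach a road. An object that moves parallel to the first or second axis keeps its second or first coordinate, respectively, so it stays clear of parked objects. Let $p=p(\zeta)$ and assume $p^1<o^1$. The other case is symmetric.

First take the objects with $x^1\ge p^1-\Delta$, in increasing order of $|x^1-o^1|$. Move each along the first axis to the road, and park it. It stays clear of objects across the road. Its distance does not decrease from objects on the same side that are at least as far from the road. The only remaining obstacle is $\zeta$, in the case $p^1-\Delta\le x^1<p^1$. In that case another coordinate already separates the two.

The other objects have $x^1<p^1-\Delta$. Move them along the second axis, in increasing order of $|x^2-o^2|$. The first coordinate separates them from $\zeta$, and the previous argument separates them from each other. ∎

Next, let $D(r,b)$ be the complex of placements on a board with $r$ rows and $b$ columns, defined like $C(r,b)$ except that any one row may hold two rooks. This row will represent a tile in transit between two slots.

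**Lemma 2.** *If $r\ge1$ and $b\ge2r$, then $D(r,b)$ is $(r-1)$-connected.*

*Proof.* For $r=1$ it is a complete graph, so let $r\ge2$. Let $D_1\subseteq D(r,b)$ be the subcomplex in which only the first row may hold two rooks. Let $D_\infty\supseteq D_1$ be the complex in which the first row may hold any number.

**Step 1: $D_\infty$ is contractible.** Start with the full simplex on the first row. Take the nonempty placements $\sigma$ on the other rows, in order of increasing size. Let $\tau_\sigma$ be the simplex of first-row cells in the columns that $\sigma$ leaves free. It is nonempty. We add $\sigma*\tau_\sigma$ along $\partial\sigma*\tau_\sigma$, and both are contractible.

**Step 2: $D_1$ is $(r-1)$-connected.** We obtain $D_\infty$ from $D_1$ by taking the sets $\tau$ of $q\ge3$ first-row cells in order of increasing $q$. For each, we add the cone $\tau*C(r-1,b-q)$ along $\partial\tau*C(r-1,b-q)$. By (G2), it suffices to show that the latter complex is $(r-1)$-connected.

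Since $\partial\tau$ is a $(q-2)$-sphere, this is automatic if $q\ge r+2$. Otherwise, put $\nu=r+2-q\ge1$. From $q\ge3$ and $b\ge2r\ge r+2$, we get
$$\nu\le r-1,\qquad \nu\le b-q,\qquad 3\nu\le r+b-q .$$
By Fact B, $C(r-1,b-q)$ is $(r-q)$-connected. Joining with $\partial\tau$ raises connectivity by $q-1$, as required.

**Step 3: $D(r,b)$ is $(r-1)$-connected.** For each pair $\tau$ of cells in a common row other than the first, we add to $D_1$ the cone $\tau*C(r-1,b-2)$ along $\partial\tau*C(r-1,b-2)$. This suspension is $(r-2)$-connected by Fact B with $\nu=r-1$. The claim follows from (G1). ∎

We now formalize handovers. Fix a number $\ell$ of *labels*. For a finite set $T$, let $\Gamma_T$ be the space of tuples $(w_i)_{i\in T}$ of probability vectors in $\mathbb R^\ell$ such that:

- their supports are pairwise disjoint;
- every support has size one, except that one support may have size two.

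Thus $\Gamma_T$ is a graph. Its vertices are the injective labelings of $T$, and an edge moves one element to a free label. The space $\Gamma_\emptyset$ is a point. Forgetting elements gives maps $\Gamma_T\to\Gamma_{T'}$ for $T'\subseteq T$.

A *schedule* on a closed set $Y\subseteq[0,1]^T$ is a family of continuous maps $w_i:\{a\in Y:a_i=1\}\to\mathbb R^\ell$ such that
$$\big(w_i(a)\big)_{i:\,a_i=1}\in\Gamma_{\{i:\,a_i=1\}}\qquad\text{for every }a\in Y.$$
Let $\mathrm{Sch}(Y)$ be the space of schedules, with the uniform topology. Put $\partial_T=\{a\in[0,1]^T:\min_ia_i=0\}$.

**Lemma 3.** *If $T\neq\emptyset$ and $\ell\ge2|T|$, then the restriction $\mathrm{Sch}([0,1]^T)\to\mathrm{Sch}(\partial_T)$ is a fibration with nonempty, path-connected fibers.*

*Proof.* Let $\mathcal Y(I)=\Gamma_{T\setminus I}$, with the forgetful maps.

**Step 1: Reduction to Fact C.** Send a nonempty set $I\subseteq T$ to the vertex of $[0,1]^T$ that is $0$ on $I$ and $1$ elsewhere. This identifies the order complex of the nonempty subsets of $I$ with $\{a\in\partial_T:a_i=1\text{ for }i\notin I\}$. A point of $\operatorname{holim}_{I\ne\emptyset}\mathcal Y(I)$ is a compatible family of maps from these complexes to the spaces $\mathcal Y(I)$. Hence this homotopy limit is $\mathrm{Sch}(\partial_T)$. The canonical map
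$$\iota:\Gamma_T\to\mathrm{Sch}(\partial_T)$$
takes a tuple to the constant schedule.

The cube $[0,1]^T$ is the cone over $\partial_T$ with apex $(1,\dots,1)$. Away from the apex, the set $\{i:a_i=1\}$ is constant along each ray. A schedule on the cube is therefore a point $\gamma\in\Gamma_T$ together with a path in $\mathrm{Sch}(\partial_T)$ that starts at $\iota(\gamma)$. Restriction evaluates this path at its end. It is thus the standard fibration whose fibers are the homotopy fibers of $\iota$.

We must show that $\iota$ is $1$-connected. This follows from Fact C if its hypothesis holds with $k(S)=|S|$, because every partition then gives $q=1$.

**Step 2: The homotopy colimits.** Fix a nonempty $S\subseteq T$. Put $r=|S|$, $W=T\setminus S$ and $b=\ell-|W|$, so that $b\ge2r$. Let $H=\operatorname{hocolim}_{I\subsetneq S}\mathcal Y(I)$.

The space $H$ is glued from the products of $\Gamma_{W\cup U}$ with the simplex of probability vectors $y$ on $U$, for nonempty $U\subseteq S$. The gluing forgets $w_i$ when $y_i=0$. Record a point by $(w_i)_{i\in W}\in\Gamma_W$ and the $S\times[\ell]$ matrix with rows $y_iw_i$. This is a continuous injection of a compact space, and hence an embedding.

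We can now read off the fibers of $H\to\Gamma_W$. Over a vertex, $b$ labels are free and one row may use two of them, so the fiber is $D(r,b)$. Over the interior of an edge, $b-1$ labels are free and no row may use two, so the fiber is $C(r,b-1)$. Thus $H$ consists of a copy of $D(r,b)$ for each vertex and a cylinder $C(r,b-1)\times[0,1]$ for each edge, attached by inclusions.

**Step 3: Connectivity.** The homotopy fiber of $H\to\Gamma_W$ over a component of $\Gamma_W$ is the pullback of $H$ to the universal covering tree of that component. The vertex spaces are $(r-1)$-connected by Lemma 2. The edge spaces are $(r-2)$-connected by Fact B with $\nu=r$. By (G1), the part over any finite subtree is $(r-1)$-connected. By compactness of spheres, so is the whole pullback. Hence $H\to\Gamma_W$ is $r$-connected, as required. ∎

This gives schedules whose number of labels does not depend on the total number of tiles.

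**Proposition 2.** *Let $\mathcal U$ be a finite set, and let $Y_Q\subseteq[0,1]^{\mathcal U}$ consist of the vectors with at most $Q$ nonzero coordinates. If $\ell\ge2Q$, then $\mathrm{Sch}(Y_Q)$ is nonempty and path-connected.*

*Proof.* The set $Y_Q$ is the union of the cubes $[0,1]^T$ with $|T|\le Q$, padded with zeros. Start with the origin and add these cubes in order of increasing dimension. Each meets the union of its predecessors in $\partial_T$, so Lemma 3 extends a schedule over it.

In a fibration with path-connected fibers, a path can be lifted with both endpoints prescribed. The same induction therefore builds a path between any two schedules. ∎

We next turn assignments of tiles into auto-encoders. Let $\delta=\min\{1,(\Delta-2)/6\}$, and partition $\mathbb R^d$ into a grid of half-open cubes of side $2\delta$. The *tiles* are the cubes that contain a pixel. Index them by $\mathcal U$ and denote their centers by $o_i$. For a scene $z$, put
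$$\eta_i(z)=\min_k|p(z_k)-o_i|_\infty,\qquad V_i=\{z\in\mathcal B:\eta_i(z)<1+2\delta\}.$$
Since $2(1+3\delta)\le\Delta$, at most one object lies within $1+3\delta$ of $o_i$. On $V_i$ this object defines a smooth map $\zeta_i:V_i\to\mathbb R^M$.

A *routing* with $L_0$ slots is a family of continuous maps $\omega_i$ from $V_i$ to the probability vectors in $\mathbb R^{L_0}$ with at most two nonzero entries, such that in every scene:

- **(R1)** if $\omega_{ij}>0$ and $\omega_{i'j}>0$, then $\zeta_i=\zeta_{i'}$;
- **(R2)** at most one $\omega_i$ has two nonzero entries.

**Proposition 3.** *A routing with $L_0$ slots yields an auto-encoder with $2L_0$ slots of dimension $M$ that satisfies parts 1 and 2 of Thm. 2. No pixel is shared in scenes where every $\omega_i$ has a single nonzero entry.*

*Proof.* **Step 1: One pixel at a time.** The values of $\omega_i$ lie in the complete graph on $[L_0]$. Parametrize the edge between $j<j'$ by the weight $s$ of $j'$. For each pixel $n$, define an open cover $(O_{nj})_j$ of this graph as follows. On that edge, $O_{nj}$ contains the points with $s<\frac{n+1}{N+2}$, the set $O_{nj'}$ contains those with $s>\frac n{N+2}$, and the other sets contain none. Coordinate $j$ is positive on $O_{nj}$. The overlaps contain no vertex, and overlaps that belong to different pixels are disjoint.

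For $n$ in tile $i$, take a smooth partition of unity on $V_i$ subordinate to the sets $\omega_i^{-1}(O_{nj})$. Multiply it by a smooth cutoff that is supported in $V_i$ and equals $1$ near $\{\eta_i\le1+\delta\}$. This gives smooth functions $\alpha_{nj}\ge0$ on $\mathcal B$ with
$$\operatorname{supp}\alpha_{nj}\subseteq\omega_i^{-1}(O_{nj}),\qquad \sum_j\alpha_{nj}=1\ \text{ near }\{\eta_i\le1+\delta\}.$$
By (R2), in each scene at most one pixel has two positive weights $\alpha_{nj}$. None has if every $\omega_i$ is a vertex.

**Step 2: The encoder.** Let $U_j=\bigcup_i\{z\in V_i:\omega_{ij}(z)>0\}$. By (R1), the corresponding maps $\zeta_i$ combine to a smooth map $s_j$ on this open set. The closed set $F_j=\bigcup_n\operatorname{supp}\alpha_{nj}$ lies in $U_j$. Choose smooth $u_j,\psi_j:\mathcal B\to[0,1]$ supported in $U_j$, with $u_j=1$ on $F_j$ and $\psi_j=1$ on $\operatorname{supp}u_j$. Choose also a smooth proper function $\rho:\mathcal B\to[0,\infty)$.

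For $j\le L_0$, put $e_j=\psi_js_j$, extended by zero. Store the $L_0+1$ numbers $u_1,\dots,u_{L_0},\rho$ in the other $L_0$ slots, padded with zeros. They fit because $M\ge2$. For $n$ in tile $i$, we have
$$z\in\operatorname{supp}\alpha_{nj}\quad\Longrightarrow\quad u_j(z)=1\ \text{ and }\ e_j(z)=\zeta_i(z).\tag{1}$$

If $u_j(z)>0$, then $e_j$ equals one of the objects throughout a neighborhood of $z$. Conversely, every object covers some pixel, because $f$ is an immersion. The tile $i$ of that pixel has $\eta_i\le1+\delta$. By (1), the object then appears in a slot with $u_j=1$.

The slots with $u_j>0$ thus list exactly the objects of the scene, possibly with repetitions. Hence $e$ is an injective immersion of $\mathcal B$. It is proper because $\rho$ is, so it is a closed embedding. Define $\hat g$ by $\hat g\circ f=e$.

**Step 3: The decoder.** Take a smooth retraction of a tubular neighborhood onto $e(\mathcal B)$. Extend $\alpha_{nj}\circ e^{-1}$ along this retraction, and multiply by a cutoff that is supported in the neighborhood and equals $1$ near $e(\mathcal B)$. This gives smooth functions $\tilde\alpha_{nj}$ on the whole latent space. Put
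$$\hat f_n(\hat z)=\sum_{j\le L_0}\tilde\alpha_{nj}(\hat z)\,\varphi_n(\hat z_j).$$

Fix a scene $z$ and a pixel $n$ in tile $i$. Near $e(z)$, only the terms with $z\in\operatorname{supp}\alpha_{nj}$ contribute. For these terms, $e_j(z)=\zeta_i(z)$ by (1).

If $\eta_i(z)>1+\delta$, then $\varphi_n$ vanishes near every object. Hence $f_n(z)=0$, and $\hat f_n$ vanishes near $e(z)$.

If $\eta_i(z)\le1+\delta$, then $\sum_j\tilde\alpha_{nj}=1$ near $e(z)$. Hence $\hat f_n(e(z))=\varphi_n(\zeta_i(z))=f_n(z)$. The derivatives of the weights sum to zero, and they all multiply the same number $\varphi_n(\zeta_i(z))$. They therefore cancel, leaving
$$\frac{\partial\hat f_n}{\partial\hat z_j}(e(z))=\alpha_{nj}(z)\,\nabla\varphi_n(\zeta_i(z))\quad\text{for }j\le L_0,\tag{2}$$
and zero for the other slots. Reconstruction is thus exact, and Step 1 gives the claims about shared pixels. Formula (2) also gives the bound on the contrast stated in §3. ∎

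We can now prove the three theorems.

**Proof of Theorem 1.** If pixel $n$ is active, the chain rule shows that some block of $\nabla\hat f_n$ is nonzero. As nothing is shared, the pixel has an owner. A nonzero block stays nonzero nearby, so the owner is locally constant on the set of scenes in which $n$ is active.

By Lemma 1, the owner depends only on the covering object $\zeta$. Since $\mathcal Z$ is open, it is locally constant in $\zeta\in A_n$. This proves part 1.

For part 2, choose $G$ objects $\zeta^1,\dots,\zeta^G$ on a grid with spacing slightly larger than $\Delta$. Any $K$ of them form a scene. Let $W_{gj}$ be the span of $\nabla\varphi_n(\zeta^g)$ over the pixels covered by $\zeta^g$ and owned by slot $j$. By part 1, it does not depend on the other objects. Since $f$ is an immersion, $\sum_jW_{gj}=\mathbb R^M$.

If slot $j$ owns pixel $n$, then $\nabla f_n$ lies in the row space of $Je_j$. Gradients of pixels covered by different objects occupy different coordinate blocks. Therefore
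$$\sum_{g\in S}\dim W_{gj}\le m\qquad\text{for every }S\subseteq[G]\text{ with }|S|\le K.\tag{3}$$

Suppose that $M\le m<KM$ and $L<P$. Then each $g$ has a slot $j$ with $W_{gj}=\mathbb R^M$. Since $\lfloor m/M\rfloor+1\le K$, (3) shows that one slot does this for at most $\lfloor m/M\rfloor$ values of $g$. Hence $L\lfloor m/M\rfloor\ge G$.

Suppose instead that $m<K$. By (3), each slot has $W_{gj}\ne0$ for at most $m$ values of $g$. Applying (3) to these values gives $\sum_{g\in[G]}\dim W_{gj}\le m$. Summing over $j$ yields $Lm\ge GM$.

For the converse, give each tile its own slot. This constant routing has $L_0=|\mathcal U|\le cR^d$, and Prop. 3 applies. ∎

**Proof of Theorem 2.** **Step 1: Few tiles are near an object.** Let $a_i(z)\in[0,1]$ be a continuous function of $\eta_i(z)$ that equals $1$ for $\eta_i\le1+2\delta$ and $0$ for $\eta_i\ge1+3\delta$. At most
$$Q=\lceil3+1/\delta\rceil^d\,K$$
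of these numbers are nonzero. Thus $a$ maps $\mathcal B$ to $Y_Q$, and $a_i=1$ on $V_i$.

**Step 2: A path of schedules.** Prop. 2 gives a schedule $w^0$ on $Y_Q$ with $2Q$ labels. Add one *extra* label for each tile, and let $w^1$ be the constant schedule that gives each tile its own extra label. Applying Prop. 2 to the enlarged set of labels gives a path of schedules $w^\theta$, $\theta\in[0,1]$, from $w^0$ to $w^1$.

**Step 3: Typical scenes.** By Fubini's theorem, there is a direction along which the $K$ positions almost surely have distinct projections. On the open set $\Omega\subseteq\mathcal B$ where they do, sorting gives each object a locally constant *rank* in $[K]$.

Choose a compact set $E\subseteq\Omega$ of probability at least $1-\varepsilon$. Choose a continuous $\theta:\mathcal B\to[0,1]$ that is supported in $\Omega$ and equals $1$ near $E$.

**Step 4: The routing.** We use $L_0=K+2Q$ slots. For $z\in V_i$, obtain $\omega_i(z)$ from $w_i^{\theta(z)}(a(z))$ as follows:

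- send the weight of label $j\le2Q$ to slot $K+j$;
- send the weight of all extra labels to the slot whose number is the rank of $\zeta_i(z)$.

Extra labels have zero weight where $\theta=0$, which includes a neighborhood of $\mathcal B\setminus\Omega$. So $\omega_i$ is well defined and continuous. A slot $K+j$ serves at most one tile, and a slot $j\le K$ serves only tiles of the object of rank $j$. This gives (R1). Merging labels cannot enlarge a support, which gives (R2).

Prop. 3 now gives parts 1 and 2, with $L=2K+4Q\le cK$.

For part 3, choose $\rho$ in that construction to vanish near $E$. Near $E$, every tile is routed entirely to the slot given by the rank of its object. By (1), for $j\le K$ the slot $e_j$ is then the object of rank $j$, and $u_j=1$. For $K<j\le L_0$, both $e_j$ and $u_j$ vanish. By (2), no pixel is shared, and each of the first $K$ slots owns all pixels covered by its object. ∎

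**Proof of Theorem 3.** Fix $z\in\mathcal Z$ and an object $z_k$. Each pixel that it covers is owned or shared. Its pixel gradients therefore lie in a union of at most $L+t$ subspaces: the span of the owned gradients for each slot, and a line for each shared pixel. Since $L+t<P$ and $M\ge2$, the span for some slot $j_k$ is all of $\mathbb R^M$.

The row space of $Je_{j_k}(z)$ then contains the whole coordinate block of $z_k$. It has dimension at most $M$, so it equals this block. Thus $\partial e_{j_k}/\partial z_k$ is invertible, and $\partial e_{j_k}/\partial z_l=0$ for $l\ne k$. In particular, the slots $j_1,\dots,j_K$ are distinct.

For each tuple $(j_1,\dots,j_K)$, these conditions define the intersection of an open and a closed subset of $\mathcal Z$. Such a set differs from its interior by a nowhere dense set. Finitely many of them cover $\mathcal Z$, so the union of their interiors is dense. On a small product of balls in one of these interiors, $e_{j_k}$ depends only on $z_k$. It is a local diffeomorphism by the inverse function theorem. ∎
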